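# OPTIMAL APPROXIMATION RATES FOR THE EMPIRICAL SPACINGS PROCESS AND ITS BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The empirical process of $n$ simple uniform spacings is coupled with its Gaussian limit at the best possible rate $n^{-1/2}\log n$. For the bootstrap of Jammalamadaka and Qin with resample size $m=O(n)$, an explicit recentring gives the best possible rate $m^{-1/2}\log m$. Without recentring, their rate $n^{-1/4}(\log n)^{3/4}$ is sharp at polynomial probability levels when $m\asymp n$, but improves to $n^{-1/3}(\log n)^{5/6}$ for a smaller $m$. A necessary and sufficient condition is also given for the CLT indexed by a countable class of square integrable functions, pointwise bounded modulo linear terms.

## 1. INTRODUCTION AND PRELIMINARIES

Let $D_{1:n},\dots,D_{n:n}$, $n\ge2$, be the lengths of the pieces into which $n-1$ independent uniform points cut $[0,1]$. Many goodness of fit tests are based on these spacings. Let $\mathbf Z=(Z_1,\dots,Z_n)$ be a sample from the exponential law $P$, with distribution function (d.f.) $F(t)=1-e^{-t}$. Write $\overline Z$, $P_n$ and $F_n$ for its mean, empirical measure and empirical d.f. We may take $nD_{i:n}=Z_i/\overline Z$ (Pyke, 1965). The empirical spacings process is then
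$$\hat\nu_n(t)=\sqrt n\{\widehat F_n(t)-F(t)\},\qquad \widehat F_n(t)=F_n(\overline Zt),\qquad t\ge0. \tag{1.1}$$

Call $X$ an *$F$-bridge* if it is a Brownian bridge evaluated at $F(t)$. Put $\psi(t)=te^{-t}$ and
$$W=\int_0^\infty t\,dX(t)=-\int_0^\infty X(t)\,dt,\qquad G=X+W\psi. \tag{1.2}$$
Here $W$ is standard normal and $E\,WX(t)=-\psi(t)$, so $G$ and $W$ are independent. A continuous process with the law of $G$ is called a *Shorack process*. It is the weak limit of $\hat\nu_n$; see (Pyke, 1965; Shorack, 1972).

Jammalamadaka and Qin (1995) draw $Z_1^*,\dots,Z_m^*$ from $\widehat F_n$, with mean $\overline Z^*$ and empirical d.f. $F_m^*$, and form
$$\hat\nu_m^*(t)=\sqrt m\{F_m^*(\overline Z^*t)-\widehat F_n(t)\}. \tag{1.3}$$
Let $\|\cdot\|$ be the supremum norm on $[0,\infty)$. For $m\asymp n$, their Theorem 4 provides a Shorack process $G$ such that, for every $\varepsilon>0$ and suitable constants,
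$$\Pr\{\|\hat\nu_m^*-G\|>An^{-1/4}(\log n)^{3/4}\}\le Cn^{-\varepsilon}. \tag{1.4}$$
Our main purpose is to improve (1.4).

The same rate for $\hat\nu_n$ is due to Aly *et al.* (1984). Lo (2014) showed that the usual construction has the exact almost sure rate $n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}$. He asked whether another construction could reach the rate $n^{-1/2}\log n$ of Komlós, Major and Tusnády (1975). Bouzebda and Nessigha (2026) obtain the latter rate for the *quantile* process of spacings, but for the empirical process their global rate remains that of (1.4). The two processes differ by more than $n^{-1/4}$ (Beirlant *et al.*, 1991), so the quantile result does not carry over. For the ordinary bootstrapped empirical process, which involves no random scale factor, the rate $n^{-1/2}\log n$ is due to Csörgő *et al.* (2000).

In Section 2 we answer Lo's question for simple spacings. In Section 3 we show that, for $m=O(n)$, the process $\hat\nu_m^*$ is the sum of a Shorack process independent of the data, an observable term, and an error of order $m^{-1/2}\log m$. Subtracting the observable term replaces the rate in (1.4) by $n^{-1/2}\log n$. Keeping it and reducing $m$ gives $n^{-1/3}(\log n)^{5/6}$. Section 4 gives lower bounds, which show in particular that (1.4) cannot be improved without some such change. Section 5, which is independent of the others, treats processes indexed by functions.

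Throughout, $C$ and $c$ are positive constants that may change from line to line. Probability spaces are enlarged and couplings are glued as needed (Berkes and Philipp, 1979, Lemma A1). A Shorack process can be written as
$$G(t)=w(F(t))+\zeta_1F(t)+\zeta_2\psi(t), \tag{1.5}$$
where $w$ is a Wiener process and $\zeta_1,\zeta_2$ are standard normal variables depending on $w$. Both $F$ and $\psi$ are 1-Lipschitz in $t$ and in $\log t$. Hence the Wiener modulus of continuity (Csörgő and Révész, 1981, Lemma 1.1.1) gives, for $0<h\le1$ and $x\ge\log(e/h)$,
$$\Pr\Big\{\sup_{|t-s|\wedge|\log(t/s)|\le h}|G(t)-G(s)|>C\sqrt{hx}\Big\}\le Ce^{-x}. \tag{1.6}$$

## 2. STRONG APPROXIMATION RATE FOR THE SPACINGS PROCESS

There are two steps. We first couple an empirical process and its sample mean simultaneously, without losing a logarithm. We then remove the random change of scale, which is the source of the exponent $1/4$.

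The first lemma is a version of Tusnády's inequality. We write $\Phi$ for the standard normal d.f.

**LEMMA 1.** *Let $\xi$ be standard normal, and let $Y$ be the $\Phi(\xi)$-quantile of the binomial $(N,p)$ law. With $\sigma^2=Np(1-p)$,*
$$|Y-Np-\sigma\xi|\le1+\xi^2\qquad\text{a.s.}$$

*Proof.* Assume $\sigma>0$. For real $k\in[0,N]$ let
$$y(k)=\operatorname{sgn}(k-Np)\Big\{2k\log\frac{k}{Np}+2(N-k)\log\frac{N-k}{N-Np}\Big\}^{1/2}.$$
Zubkov and Serov (2013) prove that $\Phi(y(k))\le\Pr(Y\le k)$ for integers $1\le k<N$.

By Taylor's formula, $k-Np=y(k)\sqrt v$, where $v=k'(N-k')/N$ for some $k'$ between $k$ and $Np$. Since $|v-\sigma^2|\le|k-Np|$, we have $|\sqrt v-\sigma|\le|y(k)|$. Thus
$$k-Np\le\sigma y(k)+y(k)^2.$$
If $Y\ge2$, then $y(Y-1)<\xi$. Apply the last display with $k=y^{-1}(\xi)$, or with $k=N$ if $\xi>y(N)$. This gives $Y-1-Np\le\sigma\xi+\xi^2$. The same holds if $Y\le1$, since $\sigma\xi+\xi^2\ge-\sigma^2/4\ge-Np$. For the lower bound consider $N-Y$ and $-\xi$. ∎

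For $j\ge0$ and $1\le r\le2^j$, the *cell* of level $j$ and index $r$ is
$$I=I_{j,r}=\{t\ge0:(r-1)2^{-j}<e^{-t}\le r2^{-j}\}.$$
Its left and right children are $I^-=I_{j+1,2r}$ and $I^+=I_{j+1,2r-1}$. Note that $I_{j,1}=[j\log2,\infty)$, while $I_{j,r}$ has length at most $2/r$ for $r\ge2$. For a sample $V_1,\dots,V_m$ from a law $Q$ on $[0,\infty)$, let $N_I$ be the number of points in $I$, and put
$$\lambda_I=m2^{-j},\qquad \Delta_I=\frac{N_I-mQ(I)}{\sqrt{\lambda_I}},\qquad \delta_I=\max_\pm\frac{|mQ(I^\pm)-\lambda_I/2|}{\sqrt{\lambda_I}}.$$

**LEMMA 2.** *Let $1\le x\le m2^{-J}$ and $J\le2x$. Suppose $Q(I)\le2P(I)$ for all cells of level at most $J$. Give these cells weights $w_I\ge0$ whose sum on each level is at most $10$. Then*
$$\Pr\Big\{\sum_Iw_I\Delta_I^2>Cx\Big\}\le e^{-2x}.$$

*Proof.* The sum equals $|\Sigma|^2$, where $\Sigma=\sum_i(Y_i-EY_i)$ and $Y_i$ is the Euclidean vector $\big(\sqrt{w_I/\lambda_I}\,1_I(V_i)\big)_I$. We have $|Y_i|^2\le20/x$ and $E|\Sigma|^2\le20(J+1)$.

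For a unit vector $u$, let $u^{(j)}$ be the sum of $|u_I|\sqrt{w_I}$ over level $j$. Then $\sum_j(u^{(j)})^2\le10$, and so
$$E\langle u,\Sigma\rangle^2\le2\sum_{j,j'}2^{-|j-j'|/2}u^{(j)}u^{(j')}\le C.$$
Talagrand's inequality (see (Massart, 2000)) states that $|\Sigma|\le C(E|\Sigma|+\sqrt{vy}+by)$ with probability at least $1-e^{-y}$, where $v$ bounds these variances and $b$ bounds the norms of the summands. Take $y=2x$. ∎

We now build the sample from an $F$-bridge $X$ by the dyadic scheme of Komlós *et al.* (1975). Let $X(I)$ be the increment of $X$ over $I$. The variables
$$\xi_I=2^{j/2}\{X(I^+)-X(I^-)\}$$
are independent standard normal. Start from $N_{[0,\infty)}=m$. Given $N_I$, let $N_{I^+}$ be the $\Phi(\xi_I)$-quantile of the binomial $(N_I,\pi_I)$ law, where $\pi_I=Q(I^+)/Q(I)$ and $0/0=0$. Stop at level $\lceil\log_2m\rceil$, place the points in each final cell independently according to $Q(\cdot\mid I)$, and label them at random.

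The result is a sample $V_1,\dots,V_m$ from $Q$. Let $\overline V$ be its mean and let
$$\beta(t)=m^{-1/2}\sum_{i\le m}\{1(V_i\le t)-Q[0,t]\}.$$
The use of Haar expansions in the next proof follows Rio (1994) and Koltchinskii (1994).

**LEMMA 3.** *Let $m\ge3$, $x\ge\log m$, $x\le m2^{-J}\le Bx$ and $\tau=J\log2$. Suppose that*

(a) *$\frac12\le Q(I)/P(I)\le2$ for all cells of level at most $J$;*

(b) *$\sum w_I\delta_I^2\le Bx$, the sum being over levels less than $J$, for the weights $w_{I_{j,r}}=r^{-5/4}$ and for each of the weights $w_I=1_I(t)$, $t\ge0$;*

(c) *$\int_{[\tau,\infty)}e^{(t-\tau)/2}\,dQ(t)\le B2^{-J}$.*

*Then, with $C=C(B)$ and with probability at least $1-Ce^{-x}$,*
$$\|\beta-X\|+\Big|\sqrt m\Big(\overline V-\int t\,dQ\Big)-W\Big|\le\frac{Cx}{\sqrt m}. \tag{2.1}$$

*Proof.* We have $J\le2x$, and (b) involves at most $m+1$ systems of weights on levels up to $J$. By Lemma 2 and the exponential bound for weighted chi-square sums, outside an event of probability $Ce^{-x}$ we have, for all these weights,
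$$\sum_{\text{levels}\le J}w_I(1+\xi_I^2+\Delta_I^2)\le Cx. \tag{2.2}$$

Put $\mathcal E=\sqrt m(\beta-X)$, $e_I=\mathcal E(I^+)-\mathcal E(I^-)$ and $\theta_I=2\pi_I-1$. Then
$$e_I=\mu_I+\theta_I\{N_I-mQ(I)\},\qquad \mu_I=2(N_{I^+}-\pi_IN_I)-\sqrt{\lambda_I}\,\xi_I.$$
Order the cells by level. The $\mu_I$ are martingale differences, and Lemma 1 gives
$$|\mu_I-\kappa_I\xi_I|\le2(1+\xi_I^2),\qquad \kappa_I=\sqrt{N_I(1-\theta_I^2)}-\sqrt{\lambda_I}, \tag{2.3}$$
with $\kappa_I$ predictable. On levels less than $J$, (a) gives $|\theta_I|\le4\delta_I/\sqrt{\lambda_I}$. Hence
$$|\kappa_I|\le\frac{|N_I-\lambda_I|+\lambda_I\theta_I^2}{\sqrt{\lambda_I}}\le|\Delta_I|+6\delta_I,\qquad |e_I|\le C(1+\xi_I^2+\Delta_I^2+\delta_I^2). \tag{2.4}$$
If $g$ is constant on the cells of level $J$, its Haar expansion gives
$$\int g\,d\mathcal E=\sum_{\text{levels}<J}a_Ie_I,\qquad a_I=\tfrac12\{P(g\mid I^+)-P(g\mid I^-)\}. \tag{2.5}$$

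*The supremum.* Take $g=1_{[0,t)}$, where $t$ is an endpoint of level $J$. Then $|a_I|\le1_I(t)$, so (2.5) is at most $Cx$ in absolute value by (b), (2.2) and (2.4). On each cell of level $J$ we have $N_I+mQ(I)\le Cx$ by (2.2). With probability at least $1-Ce^{-x}$, the oscillation of $\sqrt m\,X$ on every such cell is at most $C(m2^{-J}x)^{1/2}\le Cx$. Thus $\|\mathcal E\|\le Cx$.

*The mean.* Now let $g$ be the $P$-average of $t$ on each cell of level $J$. Then $0\le a_I\le1/r$ for $I=I_{j,r}$; for $r=1$ the value is $\log2$. With $h=\sum a_I\theta_I1_I$ and $u(t)=t-g(t)$,
$$\int t\,d\mathcal E=\sum_Ia_I\mu_I+\sum_{i\le m}\{h(V_i)-Qh\}+\int u\,d\mathcal E. \tag{2.6}$$
We must bound each of these three terms by $Cx$.

By (2.3) and the Cauchy–Schwarz inequality, $E(e^{s\mu_I}\mid\text{past})\le\exp\{Cs^2(1+\kappa_I^2)\}$ for $|s|\le1/16$. The corresponding exponential supermartingales show that, with probability at least $1-2e^{-x}$,
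$$\Big|\sum a_I\mu_I\Big|\le16x+C\sum a_I^2(1+\kappa_I^2).$$
Since $a_I^2\le r^{-5/4}$, the right side is at most $Cx$ by (b), (2.2) and (2.4).

For the other two terms we use the following consequence of the exponential Markov inequality:
$$mQ(f^2e^{|f|/4})\le Cx\quad\Longrightarrow\quad\Pr\Big\{\Big|\sum_i\{f(V_i)-Qf\}\Big|>C'x\Big\}\le2e^{-x}. \tag{2.7}$$
By (b), $|h(t)|\le4\sum_{I\ni t}\delta_I\lambda_I^{-1/2}\le C$. Two cells are either disjoint or nested. Using $2\delta_I\delta_{I'}\le\delta_I^2+\delta_{I'}^2$, we therefore get
$$mQh^2\le C\sum_Ia_I\delta_I^2\sum_{I'\text{ nested with }I}a_{I'}2^{-|j-j'|/2}.$$
The ancestor $l$ levels above $I_{j,r}$ has $a_{I'}\le\min(1,2^l/r)\le(2^l/r)^{1/4}$. The descendants $l$ levels below have $\sum a_{I'}\le2(1+l)/r$. So the inner sum is at most $Cr^{-1/4}$, and
$$mQh^2\le C\sum r^{-5/4}\delta_I^2\le Cx.$$
Thus (2.7) applies to $h$.

Finally, $|u|\le2/r$ on $I_{J,r}$ for $r\ge2$, and $u(t)=t-\tau-1$ on $I_{J,1}$. By (a) and (c), (2.7) applies to $u$. The variable $\sqrt m\int u\,dX$ is centred normal with variance $mPu^2\le Cx$. This bounds the last term of (2.6). ∎

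The usual construction replaces $G(\overline Zt)$ by $G(t)$, at a cost exceeding $n^{-1/4}$. But $\overline Z$ is very nearly a function of $W$, which is independent of $G$. We may therefore condition on the scale and construct a new Shorack process. The device of trading a time change for a change of integrand is familiar from diffusion approximation; see (Kurtz, 1978).

**LEMMA 4.** *Let $m\ge3$. Let $X$ be an $F$-bridge independent of a random vector $\mathbf Y$, let $W$ be as in (1.2), and let $U_0$ be a real function of $\mathbf Y$. There is a Shorack process $G'$, independent of $(\mathbf Y,W)$, with the following property. For every $B\ge1$ there is $C=C(B)$ such that, for $\log m\le x\le m/C$ and outside an event of probability $Ce^{-x}$, the inequalities*
$$\|\beta-X\|+|\sqrt m(S-1)-W|\le Bx/\sqrt m,\qquad |U_0|\le B\sqrt{x/m},$$
*for any function $\beta$ and any $S>0$, imply*
$$\sup_t\big|\beta(e^{U_0}St)+\sqrt m\{F(St)-F(t)\}-G'(t)\big|\le Cx/\sqrt m.$$

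*Proof.* Let $w$ be a Wiener process independent of $(\mathbf Y,W)$. For $b>0$ put
$$Y_b(t)=\int_0^t\sqrt b\,e^{-bs/2}\,dw(s),$$
$$G_b(t)=Y_b(t)-F(bt)Y_b(\infty)+\psi(bt)\int_0^\infty(bs-1)\,dY_b(s).$$
Since $Y_b$ has the law of $w(F(b\,\cdot))$, the process $G_b$ has the law of $G(b\,\cdot)$. Integration by parts shows that, for $\frac12\le b\le2$,
$$\|\partial G_b/\partial b\|\le C\sup_s\frac{|w(s)|}{1+s},$$
and the right side has Gaussian tails. For other $b$ use $\|G_b-G_1\|\le\|G_b\|+\|G_1\|$. In either case,
$$\Pr\{\|G_b-G_1\|>C|\log b|\sqrt x\}\le Ce^{-x}.$$

Let $U=U_0+W/\sqrt m$ and $G=X+W\psi$. As $G$ is independent of $(\mathbf Y,W)$, the triples $(\mathbf Y,W,G(e^U\cdot))$ and $(\mathbf Y,W,G_{e^U})$ have the same law. Gluing gives a copy $G'$ of $G_1$, independent of $(\mathbf Y,W)$, with
$$\Pr\{\|G(e^U\cdot)-G'\|>C|U|\sqrt x\}\le Ce^{-x}. \tag{2.8}$$

We may assume $|W|\le\sqrt{2x}$. Put $b=e^{U_0}S$. The hypotheses give $|U|+|S-1|\le C\sqrt{x/m}$ and $|\log b-U|\le Cx/m$. By Taylor's formula, uniformly in $t$,
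$$\beta(bt)=G(bt)-W\psi(t)+O(x/\sqrt m),$$
$$\sqrt m\{F(St)-F(t)\}=W\psi(t)+O(x/\sqrt m).$$
By (1.6) with $h=Cx/m$, we have $\|G(b\,\cdot)-G(e^U\cdot)\|\le Cx/\sqrt m$ outside an event of probability $Ce^{-x}$. Now use (2.8). ∎

**THEOREM 1.** *There are an absolute constant $C$ and, for each $n\ge2$, a Shorack process $G_n$ such that*
$$\Pr\Big\{\|\hat\nu_n-G_n\|>\frac{C(\log n+x)}{\sqrt n}\Big\}\le Ce^{-x}\qquad\text{for all }x\ge0. \tag{2.9}$$
*In particular, $\|\hat\nu_n-G_n\|=O(n^{-1/2}\log n)$ a.s.*

*Proof.* We may assume $n\ge3$. Use the dyadic scheme with $Q=P$, $m=n$ and $V_i=Z_i$. Then
$$\hat\nu_n(t)=\beta(\overline Zt)+\sqrt n\{F(\overline Zt)-F(t)\}.$$
Let $G_n$ be the process of Lemma 4, with $\mathbf Y$ constant and $U_0=0$.

For $\log n\le x\le n/C$, choose $J$ with $x\le n2^{-J}<2x$. Conditions (a)–(c) hold with $B=2$, since every $\delta_I=0$. Lemmas 3 and 4 give $\|\hat\nu_n-G_n\|\le Cx/\sqrt n$ with probability at least $1-Ce^{-x}$. For $x>n/C$ the same bound follows from $\|\hat\nu_n\|\le\sqrt n$ and the Gaussian tail of $\|G_n\|$. This proves (2.9), and the Borel–Cantelli lemma gives the last statement. ∎

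## 3. OPTIMAL RATE FOR THE BOOTSTRAP

Fix $K\ge1$, let $2\le m\le Kn$, and put $L=\log m$ and $\rho=\sqrt{m/n}$. We write $Y\preceq r$ if for every $\varepsilon>0$ there is $A=A(\varepsilon,K)$ such that
$$\Pr(|Y|>Ar)\le Am^{-\varepsilon}.$$
In proving such a bound we may take $m$ large. None of the couplings below depends on $\varepsilon$.

Define the *recentred bootstrap process* by
$$\tilde\nu_m^*=\hat\nu_m^*-R,\qquad R(t)=\rho\{\hat\nu_n(\overline Z^*t)-\hat\nu_n(t)\}. \tag{3.1}$$
It is computed from the same data and the same resample as $\hat\nu_m^*$. Recentring is used for a different purpose, the removal of bias due to estimated parameters, in (Babu and Rao, 2004).

The variables $V_i'=\overline ZZ_i^*$ form a sample from $P_n$. Let $\overline V'$ be its mean and $\beta'$ its empirical process, centred at $F_n$. Then
$$\tilde\nu_m^*(t)=\beta'(\overline Z\,\overline Z^*t)+\sqrt m\{F(\overline Z^*t)-F(t)\}. \tag{3.2}$$

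Condition (c) of Lemma 3 is sensitive to the largest observations, so we first merge them. Let $k=\lceil nL/m\rceil$, and let $z_*$ be the average of the $k$ largest $Z_i$. Let $Q$ be obtained from $P_n$ by moving these $k$ points to $z_*$. The mean of $Q$ is still $\overline Z$. Take an $F$-bridge $X$ independent of $\mathbf Z$. Given $\mathbf Z$, construct $V_1,\dots,V_m$ from $Q$ by the dyadic scheme.

**LEMMA 5.** *We have*
$$\|\beta-X\|+|\sqrt m(\overline V-\overline Z)-W|\preceq L/\sqrt m,\qquad z_*-\log(m/L)\preceq1.$$

*Proof.* Let $\varepsilon\ge1$ and $x=\varepsilon L$. Choose $J$ with $16Kx\le m2^{-J}<32Kx$, so that $n2^{-J}\ge16x$. We check (a)–(c) outside a set of data of probability $Ce^{-x}$.

By Chernoff's bound, $P_n$ violates (a) on a given cell with probability at most $2e^{-2x}$, and there are at most $2m$ cells. When $P_n$ satisfies (a), the cell $I_{J,1}$ contains at least $n2^{-J-1}\ge k$ observations. Then $z_*\ge\tau$, and $Q=P_n$ on all cells of level at most $J$.

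In that case $\delta_I^2\le K(\Delta_{I^+}^2+\Delta_{I^-}^2)$, where the $\Delta$'s refer to the sample $\mathbf Z$ from $P$. Apply Lemma 2 to this sample, giving each child the weight of its parent. A union bound over the weights gives (b).

Finally, $Ee^{(Z_1-\tau)_+/2}=1+2^{-J}$. Hence $\sum_i(Z_i-\tau)_+\le4n2^{-J}$ with probability at least $1-e^{-16x}$. On this event,
$$z_*\le\tau+4n2^{-J}/k\le\tau+128K\varepsilon.$$
Since $Q$ is supported on $[0,z_*]$, (c) holds with $B=B(\varepsilon,K)$. Lemma 3, applied given $\mathbf Z$, proves the first assertion. The second follows from $|\tau-\log(m/L)|\le\log(32K\varepsilon)$. ∎

Now replace each $V_i$ equal to $z_*$ by an independent uniform draw from the $k$ largest observations. This gives a sample $V_1',\dots,V_m'$ from $P_n$. The direct bound on the resulting change in the sum is $L^2$, which is too large. We absorb this change into the bridge, spreading it over an interval of length of order $L$.

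**LEMMA 6.** *There is an $F$-bridge $X'$, independent of $\mathbf Z$, such that, with $W'=\int t\,dX'$,*
$$\|\beta'-X'\|+|\sqrt m(\overline V'-\overline Z)-W'|\preceq L/\sqrt m.$$

*Proof.* Let $N$ be the number of replaced points and let $T=\sum_i(V_i'-V_i)$. The variable $N$ is binomial with mean $mk/n\le L+K$. So $N\preceq L$ and
$$\|\beta'-\beta\|\le(N+mk/n)/\sqrt m\preceq L/\sqrt m. \tag{3.3}$$
Write $T=\Sigma-Nz_*$, where $\Sigma$ is the sum of the new points. Then $0\le\Sigma\le N\max_iV_i'$ and $Nz_*=E(\Sigma\mid\mathbf Z,N)$. Unconditionally, each $V_i'$ is exponential. Hence
$$T\preceq L^2,\qquad E|T|^p\le C_pL^{2p}\quad(p\ge1). \tag{3.4}$$

We next choose the direction in which to move $X$. We have
$$X=\sum_I2^{-j/2}\xi_I\Lambda_I,\qquad \Lambda_I(t)=2^j\int_0^t(1_{I^+}-1_{I^-})\,dP,$$
where $\Lambda_I$ vanishes off $I$ and $\|\Lambda_I\|=\frac12$. Let $l=\lfloor\frac18\log_2m\rfloor$. The cells $I_{j,2}=[(j-1)\log2,j\log2)$, $1\le j\le l$, are disjoint. Their functions $\Lambda_I$ are translates of each other, so $\int t\,d\Lambda_I$ has a common value $a>0$. Put
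$$\Lambda=\frac1{al}\sum_{j=1}^l\Lambda_{I_{j,2}},\qquad \sigma^2=\frac1{(al)^2}\sum_{j=1}^l2^j,\qquad \zeta=\frac1{al\sigma}\sum_{j=1}^l2^{j/2}\xi_{I_{j,2}}.$$
Then
$$\|\Lambda\|\le C/L,\qquad\int t\,d\Lambda=1,\qquad c\le\sigma\le Cm^{1/16}. \tag{3.5}$$
Moreover $X=X^\perp+\zeta\Lambda/\sigma$, where $\zeta$ is standard normal and independent of $X^\perp$.

If $z_*<l\log2$, put $X'=X$. By Lemma 5, this event has probability smaller than any power of $1/m$. Otherwise condition on $\mathbf Z$. The conditional law of $(N,T)$ given $X$ depends only on those $\xi_I$ with $z_*\in I$. None of these occurs in $\zeta$, and all are functions of $X^\perp$. Hence, with $\mathcal H=\sigma(\mathbf Z,X^\perp,N)$, the variable $\zeta$ is independent of $(\mathcal H,T)$, and $E(T\mid\mathcal H)=0$.

Let $T_0$ be $T1(|T|\le m^{1/16})$ minus its conditional mean given $\mathcal H$. Then $E|T-T_0|\le2E|T|1(|T|>m^{1/16})$, so $T-T_0\preceq1$ by (3.4). Put $\eta=\sigma T_0/\sqrt m$, so that $|\eta|\le b:=Cm^{-3/8}$. Define
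$$\Psi(y)=E\{\Phi(y-\eta)\mid\mathcal H\},\qquad\zeta'=\Phi^{-1}(\Psi(\zeta+\eta)),\qquad X'=X^\perp+\zeta'\Lambda/\sigma.$$
The function $\Psi$ is the conditional d.f. of $\zeta+\eta$, and it is continuous. So $\zeta'$ is standard normal and independent of $\mathcal H$. Therefore $X'$ is an $F$-bridge independent of $\mathbf Z$.

Since $\eta$ is conditionally centred, Taylor's formula gives
$$|\Psi(y)-\Phi(y)|\le Cb^2(1+|y|)\Phi'(y)\qquad\text{if }b(1+|y|)\le1.$$
Also $\Phi^{-1}(\Psi(y))\in[y-b,y+b]$, and on this interval $\Phi'$ is comparable with $\Phi'(y)$. Thus $|\Phi^{-1}(\Psi(y))-y|\le Cb^2(1+|y|)$ for such $y$. It follows that $\zeta'-\zeta-\eta\preceq m^{-1/2}$, and so
$$X'=X+\frac{T+T_1}{\sqrt m}\Lambda\qquad\text{with }T_1\preceq1.$$
By (3.4) and (3.5), $\|X'-X\|\preceq L/\sqrt m$ and $W'-W-T/\sqrt m\preceq m^{-1/2}$. Since $\sqrt m(\overline V'-\overline V)=T/\sqrt m$, Lemma 5 and (3.3) finish the proof. ∎

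**THEOREM 2.** *For $2\le m\le Kn$ there is a Shorack process $G^*$, independent of the spacings, such that for every $\varepsilon>0$ and some $A=A(\varepsilon,K)$,*
$$\Pr\Big\{\|\tilde\nu_m^*-G^*\|>A\frac{\log m}{\sqrt m}\Big\}\le Am^{-\varepsilon}, \tag{3.6}$$
$$\Pr\Big\{\|\hat\nu_m^*-G^*\|>A\Big(\frac{\log m}{\sqrt m}+\frac{m^{1/4}(\log m)^{3/4}}{\sqrt n}\Big)\Big\}\le Am^{-\varepsilon}. \tag{3.7}$$
*For $m\asymp n$ the rate in (3.6) is $n^{-1/2}\log n$. For $m\asymp n^{2/3}(\log n)^{1/3}$ the rate in (3.7) is $n^{-1/3}(\log n)^{5/6}$.*

*Proof.* We have $\overline Z^*=\overline V'/\overline Z$, $\log\overline Z\preceq\sqrt{L/m}$ and $W'\preceq\sqrt L$. So Lemma 6 gives
$$\sqrt m(\overline Z^*-1)-W'\preceq L/\sqrt m. \tag{3.8}$$
Apply Lemma 4 to $X'$ and $\beta'$, with $\mathbf Y=\mathbf Z$, $U_0=\log\overline Z$ and $S=\overline Z^*$. By (3.2), this proves (3.6), with $G^*$ independent of $(\mathbf Z,W')$.

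Attach the process $G_n$ of Theorem 1 to $\mathbf Z$, conditionally independently of everything else. Then $(\mathbf Z,G_n)$, $W'$ and $G^*$ are independent. Since $(m/n)\log n\le CL$, (2.9) gives $\rho\|\hat\nu_n-G_n\|\preceq L/\sqrt m$. By (3.8), $\log\overline Z^*-W'/\sqrt m\preceq L/m$. Using (1.6) and (3.1), we obtain
$$\|\hat\nu_m^*-G^*-R_0\|\preceq L/\sqrt m,\qquad R_0(t)=\rho\{G_n(e^{W'/\sqrt m}t)-G_n(t)\}. \tag{3.9}$$
Finally, (1.6) with $h$ of order $\sqrt{L/m}$ gives $\|R_0\|\preceq\rho m^{-1/4}L^{3/4}$. This proves (3.7). ∎

The independence of $G^*$ and the data yields a rate for bootstrap distributions. Let $\Pr^*$ denote probability given the spacings.

**COROLLARY 1.** *Let $\Theta$ be a measurable real functional, Lipschitz for $\|\cdot\|$, such that $\Theta(G)$ has a bounded density. Then, with $m=n$,*
$$\sup_y\big|{\Pr}^*\{\Theta(\tilde\nu_n^*)\le y\}-\Pr\{\Theta(\hat\nu_n)\le y\}\big|=O(n^{-1/2}\log n)\qquad\text{a.s.}$$

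*Proof.* Take $\varepsilon=3$ in (3.6). By Markov's inequality, the event there has conditional probability at most $1/n$, except on a set of data of probability $An^{-2}$. Off this set, both d.f.s are within $Cn^{-1/2}\log n$ of that of $\Theta(G)$, by (3.6) and (2.9). Apply the Borel–Cantelli lemma. ∎

## 4. LOWER BOUNDS

Let $d(m,n)$ be the infimum of $E\|\hat\nu_m^*-G\|$ over all couplings in which $G$ is a Shorack process independent of the spacings.

**THEOREM 3.** *Fix $K\ge1$ and let $m\le Kn$.*

(i) *There is $c>0$ such that, for arbitrary couplings with Shorack processes $G$,*
$$\Pr\Big\{\|\hat\nu_n-G\|>\frac{c\log n}{\sqrt n}\Big\}\to1,\qquad\Pr\Big\{\|\tilde\nu_m^*-G\|>\frac{c\log m}{\sqrt m}\Big\}\to1,$$
*as $n\to\infty$ and $m\to\infty$ respectively.*

(ii) *For all sufficiently large $m$, with constants depending only on $K$,*
$$d(m,n)\asymp\frac{\log m}{\sqrt m}+\frac{m^{1/4}(\log m)^{1/2}}{\sqrt n}.$$
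*The smallest order of the right side is $n^{-1/3}(\log n)^{2/3}$, attained for $m\asymp(n\log n)^{2/3}$.*

(iii) *Suppose also that $m\ge n/K$. For every $\varepsilon>0$ there is $c=c(\varepsilon,K)>0$ such that, for all large $m$ and every coupling with a Shorack process $G$,*
$$\Pr\{\|\hat\nu_m^*-G\|>cm^{-1/4}(\log m)^{3/4}\}\ge m^{-\varepsilon}.$$

*Proof.* (i) As in the classical lower bound of Komlós *et al.* (1975), we look for a short interval with an unusually large increment. Let $\gamma>0$ be small, $h=\gamma^3L/m$ and $q=\lceil\gamma L\rceil$. Take $\lfloor1/(2h)\rfloor$ disjoint subintervals of $[0,\log2]$, each of $P$-mass $h$. Their lengths are at most $2h$. Since $nh\to\infty$, the inequalities of Chebyshev and Markov show that, with probability tending to one, at least half of them have $P_n$-mass in $[h/2,2h]$.

Given the data, each such interval receives at least $q$ of the $V_i'$ with probability at least
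$$\Big(\frac{mh}{2q}\Big)^qe^{-4mh}\ge m^{-1/2},$$
for small $\gamma$ and large $m$. For multinomial counts, $\Pr(\text{all }N_i<q)\le\prod_i\Pr(N_i<q)$ (Mallows, 1968). So, with probability tending to one, $\beta'$ has an increment of at least $(\gamma-2\gamma^3)L/\sqrt m$ on one of the intervals.

The last term of (3.2) has derivative $O_p(1)$ uniformly in $t$, and $\overline Z\,\overline Z^*\to1$ in probability. Thus $\tilde\nu_m^*$ has an increment of at least $\gamma L/(2\sqrt m)$ on an interval of length at most $3h$. By (1.6), all such increments of $G$ are at most $C\gamma^{3/2}L/\sqrt m$, with probability tending to one. A small $\gamma$ gives the claim. For $\hat\nu_n$, use the same argument with $m=n$ and the sample $\mathbf Z$ from $P$.

If $m/n\to0$, the conclusion also holds for $\hat\nu_m^*$. Indeed, by (1.6) and (2.9), the increments of $R$ on these intervals are uniformly $O_p(\rho\sqrt{hL}+\rho n^{-1/2}\log n)=o_p(L/\sqrt m)$.

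(ii) Put $r_1=L/\sqrt m$ and $r_2=\rho m^{-1/4}L^{1/2}$. Since $\|\hat\nu_m^*\|\le\sqrt m$, (3.9) with $\varepsilon=2$ and the Cauchy–Schwarz inequality give
$$E\|\hat\nu_m^*-G^*-R_0\|\le Cr_1. \tag{4.1}$$
Applying (1.6) given $W'$, with $h=(1+|W'|)/\sqrt m$, we get $E\|R_0\|\le Cr_2$. (When $h>1$, use $\|R_0\|\le2\rho\|G_n\|$.) This proves the upper bound.

If $G$ is independent of the spacings, Jensen's inequality gives $E\|\hat\nu_m^*-G\|\ge E\|E^*\hat\nu_m^*\|$. The right side does not depend on the coupling. In the coupling of Theorem 2 we have $E^*\hat\nu_m^*=E(\hat\nu_m^*\mid\mathbf Z,G_n)$. So (4.1) yields
$$d(m,n)\ge E\|E(R_0\mid G_n)\|-Cr_1.$$
Write $G_n$ in the form (1.5). Its two smooth terms contribute $O(\rho m^{-1/2})$ to this expectation. Its Wiener term contributes the process $\rho Y$, where
$$Y(t)=\int_0^\infty\chi\big(\sqrt m\log(s/t)\big)\,dw(F(s)),\qquad\chi(y)=\operatorname{sgn}(y)\Phi(-|y|).$$
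Let $t,t'\in[1,2]$ with $|t-t'|\ge m^{-1/4}$. On $t<s<te^{1/\sqrt m}$, the kernel of $Y(t)$ is at least $\Phi(-1)$ and that of $Y(t')$ is $o(1)$. Hence $E\{Y(t)-Y(t')\}^2\ge cm^{-1/2}$. Sudakov's inequality, applied to $\lfloor m^{1/4}\rfloor$ such points, gives $E\|Y\|\ge cm^{-1/4}L^{1/2}$. Therefore
$$d(m,n)\ge cr_2-Cr_1.$$

Suppose that $d(m,n)/(r_1+r_2)\to0$ along a sequence with $m\to\infty$. Then $r_2=O(r_1)$, which forces $m/n\to0$. The last paragraph of the proof of (i) now gives $d(m,n)\ge cr_1$, a contradiction.

(iii) We may assume $\varepsilon\le1/(4K)$. Put $h=\sqrt{\varepsilon L/m}$, $q=\lfloor1/(3h)\rfloor$ and $t_i=e^{3ih}$. Consider the seminorm
$$\omega(g)=\max_{0\le i<q}\frac{|g(t_ie^h)-g(t_i)|}{\{F(t_ie^h)-F(t_i)\}^{1/2}}\le\frac{C\|g\|}{\sqrt h}.$$
We have $\omega(F)+\omega(\psi)=O(\sqrt h)$, $q\le\sqrt m$ and $2\log q\sim L$. By (1.5) and a union bound, every Shorack process satisfies
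$$\Pr\{\omega(G)>\sqrt{(1+2\varepsilon)L}+1\}\le Cm^{-\varepsilon}. \tag{4.2}$$

To study the law of $\omega(\hat\nu_m^*)$, use the coupling of Theorem 2. The event $h\le W'/\sqrt m\le2h$ has probability at least $m^{-2\varepsilon/3}$. On it, the intervals $[t_i,t_ie^h]$ and their dilations by $e^{W'/\sqrt m}$ have disjoint interiors. Given such a $W'$, the standardized increments of the Wiener part of $G^*+R_0$ are therefore independent centred normal variables, with variances $1+2\rho^2+o(1)$. So $\omega(G^*+R_0)^2/L=1+2\rho^2+o_p(1)$ conditionally.

By (3.9), $\omega(\hat\nu_m^*-G^*-R_0)\preceq L/\sqrt{mh}$, and this tends to zero. Since $\rho^2\ge1/K$,
$$\Pr\{\omega(\hat\nu_m^*)>\sqrt{(1+1/K)L}\}\ge\tfrac12m^{-2\varepsilon/3}. \tag{4.3}$$
By (4.2) and (4.3), in every coupling $\omega(\hat\nu_m^*-G)\ge c\sqrt L$ with probability at least $m^{-\varepsilon}$. On this event $\|\hat\nu_m^*-G\|\ge c\sqrt{hL}$, as required. ∎

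## 5. SPACINGS PROCESSES INDEXED BY DONSKER CLASSES

Theorems 2 and 3 of Jammalamadaka and Qin (1995) concern $\hat\nu_nf=\int f\,d\hat\nu_n$ and $\hat\nu_m^*f=\int f\,d\hat\nu_m^*$. They assume continuity of the functions, together with entropy and envelope conditions on a class enlarged by dilations. We replace these assumptions by a necessary and sufficient one. Our bootstrap statement holds in probability, whereas theirs is almost sure.

For $f\in L^2(P)$ let
$$f^\circ(t)=f(t)-Pf-(t-1)\int(s-1)f(s)\,dP(s).$$
This is the part of $f$ orthogonal to $1$ and $t$. Both processes are unchanged when $f$ is replaced by $f^\circ$. Let $\mathcal F\subset L^2(P)$ be countable, with $\sup_{f\in\mathcal F}|f^\circ(t)|<\infty$ for every $t$. Put
$$\mathcal F^\circ=\{f^\circ:f\in\mathcal F\},\qquad\mathcal G_\delta=\{g-g':g,g'\in\mathcal F^\circ,\ \|g-g'\|_2<\delta\},\qquad\nu_n=\sqrt n(P_n-P).$$

We use two facts from (van der Vaart and Wellner, 1996, Sections 2.3 and 3.6). First, such a class is Donsker if and only if it is totally bounded in $L^2$ and $\sup_{\mathcal G_{\delta_n}}|\nu_n|\to0$ whenever $\delta_n\to0$, in probability or, equivalently, in mean. Second, the ordinary bootstrap process over a Donsker class converges conditionally, in probability, to the limit of $\nu_n$ as $m,n\to\infty$.

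The use of a proper part of the sample in the next proof goes back to Le Cam (1958).

**LEMMA 7.** *Let $m\to\infty$ with $m\le Kn$. Let $(M_1,\dots,M_n)$ be independent of $\mathbf Z$, and either multinomial $(m;1/n,\dots,1/n)$, or equal to $(1,\dots,1)$ with $m=n$. Put*
$$S=m^{-1}\sum_iM_iZ_i,\qquad\Gamma_sg=m^{-1/2}\sum_iM_ig(Z_i/s).$$
*If $\mathcal F^\circ$ is $P$-Donsker, then $\sup_{g\in\mathcal F^\circ}|\Gamma_Sg-\Gamma_1g|\to0$ in probability.*

*Proof.* Let $H=\{i\le n/2:M_i>0\}$, $b=m^{-1}\sum_{i>n/2}M_iZ_i$ and $Y_i=Z_i/S$. Given the weights and $b$, we recover $(Z_i)_{i\in H}$ from $(Y_i)_{i\in H}$ by
$$Z_i=SY_i,\qquad S=b\Big/\Big(1-m^{-1}\sum_{i\in H}M_iY_i\Big).$$
The Jacobian is $S^{|H|+1}/b$. So the conditional density of $(Y_i)_{i\in H}$ with respect to $P^{|H|}$ is
$$\frac{S^{|H|+1}}b\exp\Big\{-(S-1)\sum_HY_i\Big\}\le\frac Sb\exp\Big\{-(S-1)\sum_H(Y_i-1)\Big\}.$$
Now $S-1=O_p(m^{-1/2})$, $b\to\frac12$ in probability and $|H|\le m$. Hence $\sum_H(Y_i-1)=O_p(\sqrt m)$, and the density is $O_p(1)$. Thus, jointly with the weights, the law of $(Y_i)_{i\in H}$ is contiguous to that of $(Z_i)_{i\in H}$. The same holds for the other half of the indices.

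Consequently, if both half sums of $\Gamma_1$ tend to zero in probability uniformly over a sequence of classes, so does $\Gamma_S$. This applies to the classes $\mathcal G_{\delta_n}$. Indeed, given its total weight, each half sum is a combination, with bounded coefficients, of an empirical process and its ordinary bootstrap. By Chebyshev's inequality, it also applies to any sequence of centred functions tending to zero in $L^2(P)$.

It therefore suffices to treat a single $g$ from a dense subset of $\{1,t\}^\perp$. Take $g=f^\circ$, with $f$ smooth and compactly supported. By Taylor's formula and the law of large numbers,
$$\Gamma_Sg-\Gamma_1g=\sqrt m(S^{-1}-1)\int tg'(t)\,dP+o_p(1).$$
The integral equals $\int(t-1)g(t)\,dP=0$. ∎

**THEOREM 4.** *Let $\mathcal F\subset L^2(P)$ be countable, with $\mathcal F^\circ$ pointwise bounded. Then $\hat\nu_n$ converges in law to a tight limit in $\ell^\infty(\mathcal F)$ if and only if $\mathcal F^\circ$ is $P$-Donsker. In that case*
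$$\sup_{f\in\mathcal F}|\hat\nu_nf-\nu_nf^\circ|\to0\qquad\text{in probability}, \tag{5.1}$$
*and, as $m\to\infty$ with $m\le Kn$, the conditional law of $\hat\nu_m^*$ converges in probability to the same limit.*

*Proof.* Suppose $\mathcal F^\circ$ is Donsker. Lemma 7 with unit weights is (5.1). With multinomial weights it gives, uniformly in $f$,
$$\hat\nu_m^*f=\Gamma_Sf^\circ-\rho\hat\nu_nf=\Gamma_1f^\circ-\rho\nu_nf^\circ+o_p(1).$$
The main term is the ordinary bootstrap process at $f^\circ$. This proves sufficiency and the bootstrap statement.

Conversely, suppose $\hat\nu_n$ has a tight limit. By (5.1) for finite classes, this limit is Gaussian with covariance $P(f_1^\circ f_2^\circ)$. Hence $\mathcal F^\circ$ is totally bounded in $L^2(P)$, and $\sup_{\mathcal G_{\delta_n}}|\hat\nu_n|\to0$ in probability whenever $\delta_n\to0$. Put
$$\partial g(y,y',u)=g(y)+g(y')-g(u(y+y'))-g((1-u)(y+y')).$$
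Let $k=\lfloor n/4\rfloor$ and $Y_i=nD_{i:n}$. Split the sum of each of the first $k$ pairs afresh, in independent uniform proportions $U_i$. This preserves the law of $(Y_1,\dots,Y_n)$. Subtracting the two spacings processes gives
$$\sup_{g\in\mathcal G_{\delta_n}}\Big|k^{-1/2}\sum_{i\le k}\partial g(Y_{2i-1},Y_{2i},U_i)\Big|\to0\quad\text{in probability}. \tag{5.2}$$

Let $\gamma_j$ be the gamma density with shape $j$. The density of $(Y_1,\dots,Y_{2k})$ with respect to $P^{2k}$ is $\gamma_{n-2k}(n-\sum y_i)/\gamma_n(n)$. By the local limit theorem, it is bounded away from zero in $P^{2k}$-probability. So (5.2) holds with $Z_i$ in place of $Y_i$. Thus $\partial\mathcal F^\circ$ is Donsker. As $\|\partial g\|_2\le4\|g\|_2$, the convergence (5.2) for the $Z_i$ also holds in mean.

Take conditional expectations given $Z_1,Z_3,\dots$. With $\mathcal Ag(z)=Eg(U_1(z+Z_2))$, Jensen's inequality gives
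$$E\sup_{g\in\mathcal G_{\delta_n}}|\nu_k(g-2\mathcal Ag)|\to0.$$
The operator $\mathcal A$ has the kernel $e^{s+t}\int_{s\vee t}^\infty v^{-1}e^{-v}\,dv$ with respect to $P$, and this kernel belongs to $L^2(P\times P)$. By the Cauchy–Schwarz inequality,
$$E\sup_{g\in\mathcal G_\delta}|\nu_k\mathcal Ag|\le C\delta.$$
Hence $E\sup_{\mathcal G_{\delta_n}}|\nu_k|\to0$, and $\mathcal F^\circ$ is Donsker. ∎
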